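# Pixel Simulation: Replacing the $k$ Linear Features of an $\ell_\infty$-Robust Classifier by $\tilde O(k/\epsilon^2)$ Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarially trained networks have been observed to learn less compressed representations than standard networks. We show that, for linear compression of the input, such a loss is forced by robustness itself. Consider any classifier that accesses $x\in[-1,1]^d$ only through $k$ linear measurements, chosen adaptively and processed arbitrarily. We give a randomized algorithm that reads $O(k\epsilon^{-2}\log^4(2d/\epsilon\delta))$ pixels in expectation. With probability at least $1-\delta$, it returns the classifier's output at a point within $\ell_\infty$ distance $\epsilon$ of $x$. Hence, on every data distribution, the classifier's robust accuracy exceeds by at most $\delta$ the standard accuracy attainable from that many pixels. The bound is optimal up to logarithms. For measurements fixed in advance, $O(k\epsilon^{-2}\log(4k/\delta))$ fixed pixels suffice, which is optimal for constant $\delta$. As an application, we consider binary pixels that are independent given the label and have correlation $\tau=o(\epsilon^2)$ with it. With one additional strong pixel and enough weak ones, the accuracy–robustness trade-off is present with $o(\epsilon/\tau^2)$ fixed features and vanishes with $\omega(\epsilon/\tau^2)$.

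*Keywords:* Adversarial Robustness, Compression, Lewis Weights, Query Complexity

## 1. Introduction

Adversarial training (Madry et al., 2018) is the standard defense against small $\ell_\infty$ perturbations, and it usually lowers accuracy on unperturbed data. Lamb et al. (2019) reduced this loss by combining it with Mixup. They also proposed a cause: adversarially trained networks compress less. In their experiments, the features of such networks fit random labels more easily, and a narrow early layer has more large singular values. They asked how much of the lost accuracy is due to the data and how much to the model.

These observations leave open whether weak compression is a defect of the training algorithm or a requirement of robustness. For standard accuracy, linear compression can be very efficient, since one average pools the evidence of arbitrarily many pixels. We prove that this efficiency does not survive an adversary. Up to logarithms, each linear feature is worth at most $1/\epsilon^2$ pixels, whatever the data, the later layers and the training method.

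**Our contribution:** For inputs in $[-1,1]^d$ and $\ell_\infty$ attacks, we prove the following.

- A classifier with $k$ fixed linear features can be pruned to $O(k\epsilon^{-2}\log(4k/\delta))$ pixels without retraining. It loses at most $\epsilon$ in robust radius and $\delta$ in robust accuracy: Theorem 1.
- Our main result is a nearly linear bound when each feature may depend on the values of the earlier ones. It covers input-dependent routing and filtering, and counts only the features evaluated on the given input: Theorem 2.
- We show that $\Omega(k\log k/\epsilon^2)$ pixels can be necessary: Proposition 1.
- For binary inputs and constant $\epsilon<1$, we characterize the number of features needed for robustness, up to logarithms and an additive error. It is the number of relevant pixels in the fixed case, and decision-tree depth in the adaptive case: Corollary 1.
- In a model of weakly informative pixels, we find the number of fixed features at which the accuracy–robustness trade-off disappears: Theorem 3.

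These results concern the linear functionals through which a model reads its input. Theorems 1 and 2 are vacuous once $k$ is comparable to $\epsilon^2d$, and we have not optimized their constants. No such bound can hold for a bottleneck placed after a sufficiently rich nonlinear stage, where one coordinate can carry the label. The bottleneck measured by Lamb et al. follows a hidden layer, so we do not claim to derive their measurements.

## 2. Related Work

**The trade-off between accuracy and robustness:** Tsipras et al. (2019) give a distribution on which every classifier faces a trade-off. For independent biased bits, Schmidt et al. (2018) show the benefit of rounding the input. Nakkiran (2019) shows that linear classifiers fail to be robust on such bits, although rounding succeeds. Theorem 3 passes from one linear feature to any number of them, followed by an arbitrary function.

**Robustness and compression:** Egosi et al. (2025) and Kim et al. (2025) prove width lower bounds for robust memorization by constructing hard datasets. Our Theorems 1 and 2 apply to every distribution. Awasthi et al. (2019) show that robust intersections of halfspaces on Gaussian data have analytically sparse normals, with bounds depending on their conditioning. Barsbey et al. (2025) relate compressibility to upper bounds on Lipschitz constants. Mousavi-Hosseini et al. (2024) show that a low-dimensional projection is optimal for $\ell_2$ attacks under an independence assumption. We need no Lipschitz, conditioning or independence assumption for Theorems 1 and 2.

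**Sampling linear measurements:** For one feature, Theorem 1 is essentially the sampling argument behind margin bounds (Schapire et al., 1998). Its general proof adapts the sparsification of zonoids by Lewis weights (Bourgain et al., 1989; Talagrand, 1990; Cohen and Peng, 2015). That method needs all measurements in advance. The closest adaptive result we know is in arXiv:2612.24697. It simulates linear measurements of a standard Gaussian matrix by matrix–vector products, with an error in operator norm. Theorem 2 treats arbitrary bounded inputs and uses single coordinates. To our knowledge it is new.

**Tools for the adaptive case:** We borrow three ideas. Noise makes a sample reusable (Dwork et al., 2015); we use the posterior view of Jung et al. (2020), accounting for each point as in Feldman and Zrnic (2021), and a Gaussian composition argument like that of Smith and Thakurta (2022). A log-determinant bounds the number of samples, as in online row sampling (Cohen et al., 2016). A hyperbolic cosine potential controls the perturbation (Spencer, 1977).

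## 3. Background

### 3.1. Standard and Adversarial Error

Let $(x,y)$ have any distribution with $x\in[-1,1]^d$. We call the coordinates of $x$ *pixels*. Classifiers are measurable maps defined on all of $\mathbb R^d$. The adversarial error of $F$ is
$$
R_\epsilon(F)=\Pr\big[\exists z:\ \|z-x\|_\infty\le\epsilon,\ F(z)\ne y\big],
$$
and $R_0(F)$ is its standard error. Attacks are not clipped to the cube.

### 3.2. Classifiers with Few Linear Features

A classifier has **$k$ fixed features** if $F(z)=g(Wz)$, where $W$ has rank at most $k$ and $g$ is arbitrary. This includes every model that begins with a rank-$k$ layer, a $k$-dimensional projection, or average pooling to $k$ values. It also includes every feed-forward network with $k$ units in total, each applying some activation to an affine combination of the input and earlier units.

A classifier has **$k$ adaptive features** if it computes
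$$
a_t=\langle v_t,z\rangle,\qquad v_t=v_t(a_1,\dots,a_{t-1})\in\mathbb R^d,\qquad t=1,\dots,k,
$$
and outputs $g(a_1,\dots,a_k)$. The measurements are exact real numbers, and the maps $v_t$ and $g$ are arbitrary measurable functions. Over all inputs, the $v_t$ may span $\mathbb R^d$. We may assume that they are linearly independent on each run, since a dependent measurement can be answered from the earlier answers.

### 3.3. Lewis Weights

We use the following theorem of Lewis (1978); see also Cohen and Peng (2015). If $W\in\mathbb R^{k\times d}$ has rank $k$, then after left multiplication by an invertible matrix its columns are $w_iu_i$, where
$$
w_i\ge0,\qquad \|u_i\|_2=1,\qquad \sum_i w_iu_iu_i^\top=I_k. \tag{1}
$$
In particular $\sum_iw_i=k$. The invertible matrix can be absorbed into $g$.

## 4. Pixel Simulation

We want to answer the measurements of an adaptive classifier while reading few pixels. All answers must be exactly consistent with one point near $x$. Estimating them separately is not enough, because the classifier can subtract two nearly parallel measurements and amplify any inconsistency.

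The simulator keeps an unbiased estimate $\hat x$ of the whole input, and refines a pixel's estimate when the measurements become sensitive to it. Fix $0<\eta\le1/40$ and $\delta\in(0,1)$, and set
$$
\Lambda=5\ln\frac d{\eta\delta},\qquad L=\Big\lceil\log_2\frac d{\eta^2}\Big\rceil,\qquad \rho_\ell=\frac{2^{\ell-L}}{\eta^2},\qquad \gamma^2=\frac{\eta^2}{32\Lambda}.
$$
These choices give
$$
\rho_0\le 1/d,\qquad L+1\le\Lambda,\qquad 3dLe^{-\Lambda}\le\delta/3,\qquad 2de^{7-\Lambda}\le\delta/3. \tag{2}
$$

For each pixel $i$ and each level $\ell=0,\dots,L$, independently draw
$$
M_{i\ell}\sim\mathrm{Poisson}(\rho_\ell),\qquad K_{i\ell}\sim\mathrm{Binomial}\Big(M_{i\ell},\frac{1+x_i}2\Big).
$$
Also draw an independent centered Gaussian $G_{i\ell}$, of variance $1/\rho_\ell$ if $\ell<L$ and $2/\rho_L$ if $\ell=L$. The estimate at level $\ell$ is
$$
\hat x_i^{(\ell)}=\frac{2K_{i\ell}}{\rho_\ell}-1+\sum_{j>\ell}\Big(\frac{2M_{ij}}{\rho_j}-2\Big)+\sum_{j\ge\ell}G_{ij}. \tag{3}
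$$
It has mean $x_i$. We generate $K_{i\ell}$ only when level $\ell$ is reached, and this requires reading $x_i$ only if $M_{i\ell}>0$.

At any time, pixel $i$ has a level $\ell_i$, a rate $q_i=\rho_{\ell_i}$ and an estimate $\hat x_i=\hat x_i^{(\ell_i)}$. The Gaussian part of $\hat x$ has covariance $\Sigma=\operatorname{diag}(2/q_i)$. Let the columns of $A$ be the measurements answered so far, and let $a$ be the vector of answers. Put
$$
\Gamma(A)=A(A^\top\Sigma A)^{-1}A^\top,
$$
with $\Gamma(A)=0$ if $A$ is empty.

Refining changes $\hat x$, so a correction is needed to keep the old answers valid. The simulator keeps counters $V_j$ and chooses the correction by solving
$$
\Psi=\min_{b,c\in\mathbb R^d}\Big\{\sum_je^{-\kappa V_j}\cosh(c_j/\eta)\ :\ A^\top(\hat x+b+c)=a,\ \ |b_j|\le\kappa\eta\ell_j\ \text{ for all }j\Big\}. \tag{4}
$$
Here $\kappa$ is the absolute constant of Lemma 3. The minimum is attained, and we take the minimizer of least Euclidean norm.

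---

**Algorithm 1: Pixel Simulation**

**Require:** the maps $v_1,\dots,v_k,g$; read access to $x$; parameters $\eta,\delta$.

1. Start with $A$ and $a$ empty, and with $\ell_i=V_i=0$ for all $i$.
2. **For** each measurement $v$ that the classifier requests:
   1. **While** $U=\{i:\ \ell_i<L,\ \Gamma([A,v])_{ii}>\gamma^2q_i^2\}$ is nonempty, run a *round*: fix $U$ and refine each of its pixels once, in increasing order.
   2. Compute the minimizer $(b,c)$ in (4).
   3. Answer $\langle v,\hat x+b+c\rangle$. Append $v$ to $A$ and the answer to $a$.
3. **Return** the classifier's output.

**To refine pixel $i$:** put $\phi=\Sigma\,\Gamma(A)e_i$, add $\phi_j^2/(\eta^2q_i)$ to $V_j$ for every $j$, and then increase $\ell_i$ by one.

---

**Why the sample can be reused:** The classifier might learn which pixels were sampled and choose a measurement on which they are unrepresentative. The Gaussian noise prevents this while $\Gamma_{ii}$ is small, and the rounds keep it small.

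**Why refinement is safe:** The correction depends on the change in $\hat x_i$, so this change leaks into later answers. With ordinary subsampling, it would reveal whether pixel $i$ belongs to the new sample. In (3), the finer samples are present from the start as noise that does not depend on $x_i$, and refinement only thins them. By Poisson thinning, the removed noise is independent of the remaining noise.

## 5. Theoretical Analysis

Section 5.1 fixes notation. Section 5.2 bounds the robustness of classifiers with few features, and Section 5.3 studies the consequences for standard accuracy. The proofs are in Appendix B and rest on three lemmas in Appendix A.

### 5.1. Notation

The letter $C$ denotes an absolute constant that may change between occurrences. Throughout, $k\ge1$ and $\epsilon,\delta\in(0,1)$. For a given distribution, $J(m)$ is the least standard error of a classifier that depends on at most $m$ pixels, and $T(m)$ is the least standard error of a decision tree of depth at most $m$. We write $E_{\rm fix}(k)$ and $E_{\rm ad}(k)$ for the infimum of $R_\epsilon$ over classifiers with $k$ fixed or adaptive features.

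### 5.2. The Effect of Compression on Robustness

With fixed features, it is enough to delete most pixels and rescale the others.

**Theorem 1.** *Let $F$ have $k$ fixed features. For every distribution with inputs in $[-1,1]^d$, there is a nonnegative diagonal matrix $D$ with at most*
$$
m_1=Ck\epsilon^{-2}\ln(4k/\delta)
$$
*nonzero entries such that $F_D(z)=F(Dz)$ satisfies*
$$
R_r(F_D)\le R_{r+\epsilon}(F)+\delta\qquad\text{for all }r\in[0,1].
$$

With adaptive features, no small fixed set of pixels can work, since a decision tree is itself such a classifier. Our main theorem shows that adaptive reading achieves nearly the same count.

**Theorem 2.** *Let $F$ have $k$ adaptive features. Run Algorithm 1 with $\eta=c_0\epsilon/\ln(2d/\epsilon\delta)$, where $c_0>0$ is a small absolute constant. For every $x\in[-1,1]^d$:*

1. *The expected number of pixels read is at most*
$$
m_2=Ck\epsilon^{-2}\ln^4(2d/\epsilon\delta).
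$$
2. *With probability at least $1-\delta$, there is a point $z$ with $\|z-x\|_\infty\le\epsilon$ on which $F$ makes exactly the simulated measurements and receives exactly the simulated answers.*

*In particular, on every distribution, the standard error of Algorithm 1 is at most $R_\epsilon(F)+\delta$.*

If attacks are clipped to the cube, apply the theorem to $(1-\epsilon)x$. The resulting $z$ lies in the cube and within $2\epsilon$ of $x$.

The next proposition shows that Theorem 1 has the right order for constant $\delta<1/8$, and that Theorem 2 is optimal up to logarithms. It is a version of the noisy parity bound of Feige et al. (1994).

**Proposition 1.** *Let $k\ge300$, $\epsilon\le1/4$ and $d=k\lceil2\epsilon^{-2}\ln(k/\delta)\rceil$. There is a distribution on $\{\pm1\}^d\times\{\pm1\}$ with $E_{\rm fix}(k)\le\delta$ such that every randomized algorithm that reads at most $k\ln k/(256\epsilon^2)$ pixels in expectation has standard error at least $1/4$.*

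On binary inputs, a perturbed pixel can be rounded. This gives a converse to both theorems.

**Corollary 1.** *For every distribution with inputs in $\{\pm1\}^d$,*
$$
J(m_1)-\delta\le E_{\rm fix}(k)\le J(k),\qquad T(m_3)-\delta\le E_{\rm ad}(k)\le T(k),
$$
*where $m_3=Ck\epsilon^{-2}\ln^5(2d/\epsilon\delta)$.*

Nothing similar holds without an adversary. The single feature $\sum_i2^{-i}x_i$ determines a binary input, and so attains the Bayes error.

The results also constrain approximately low-rank layers. Suppose each logit is $\lambda$-Lipschitz in $Wz$ for the Euclidean norm. Deleting the singular values of $W$ below $\mu/(4\lambda\sqrt d)$ changes every logit difference on $[-2,2]^d$ by less than $\mu$. So for robust accuracy with logit margin $\mu$, we may take $k$ to be the number of remaining singular values.

### 5.3. The Effect of Compression on Standard Accuracy

We combine the strong feature of Tsipras et al. (2019) with the biased bits of Schmidt et al. (2018) and Nakkiran (2019). The label $y$ is uniform on $\{\pm1\}$. Given $y$, the pixels $x_0,\dots,x_n\in\{\pm1\}$ are independent, with
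$$
\Pr[x_0=y]=p\in[1/2,1),\qquad \Pr[x_i=y]=\frac{1+\tau}2\quad(i\ge1).
$$

**Theorem 3.** *In this model, let $0<\epsilon,\tau\le1/2$.*

1. *One feature achieves $R_0\le e^{-n\tau^2/2}$. If $n\ge k/(2\epsilon)$, then $k$ fixed features achieve $R_\epsilon\le e^{-k\tau^2/(8\epsilon)}$.*
2. *Every classifier with $k$ fixed features satisfies*
$$
1-R_\epsilon(F)\le\frac p{1-p}R_0(F)+5\tau\sqrt{k/\epsilon}+\frac{C\tau}{\epsilon^2}.
$$
3. *Every classifier with $k$ adaptive features satisfies $R_\epsilon(F)\ge(1-p)(1-\tau\sqrt{2m_2})-\delta$.*

Fix $p$, let $\tau=o(\epsilon^2)$, and let $n$ be large enough. If $k=o(\epsilon/\tau^2)$, vanishing standard error forces vanishing robust accuracy. Matching the robust accuracy $p$ of the strong pixel then costs a standard error of $1-p-o(1)$, although one feature could classify almost perfectly. If $k=\omega(\epsilon/\tau^2)$, both errors can vanish together. In this model, the whole trade-off is due to compression, and no training method removes it without adding features.

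## 6. Conclusion

For bounded inputs under $\ell_\infty$ attack, $k$ linear features are no more useful than $\tilde O(k/\epsilon^2)$ pixels, even when they are chosen adaptively. When the evidence for a label cannot be collected from few pixels, a robust model therefore has to keep many linear features of its input. Methods that encourage compression, such as Manifold Mixup, can avoid this limit only by compressing after a nonlinear stage. We do not know whether the dependence on $\log d$ in Theorem 2 can be removed.

## Appendix A. Key Lemmas

### A.1. Fixed Features

Assume (1). Define $\|v\|_W=\min\{\|e\|_\infty:We=v\}$, the attack budget needed to move the features by $v$. By duality,
$$
\|v\|_W=\max_{\theta\in\Theta}\langle\theta,v\rangle,\qquad \Theta=\Big\{\theta:\sum_iw_i|\langle u_i,\theta\rangle|\le1\Big\}.
$$

**Lemma 1.** *Let $\xi_1,\dots,\xi_d$ be independent and centered, with $w_i|\xi_i|\le\beta$ and $w_i\mathbb E\xi_i^2\le\sigma^2$. For all $t,\lambda>0$,*
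$$
\mathbb E\big(\|W\xi\|_W-t\big)_+^2\le\frac{2k}{\lambda^2}\exp\Big(-\lambda t+\frac{\sigma^2}{\beta^2}\big(e^{\lambda\beta}-1-\lambda\beta\big)\Big).
$$

*Proof.* By (1), every $v$ equals $We$ with $e_j=\langle u_j,v\rangle$. Hence $\|v\|_W\le\|v\|_2$. Also $\|Wr\|_2^2\le\sum_jw_jr_j^2$ for every $r$, by Cauchy–Schwarz and (1). Split $e$ into its truncation to $[-t,t]$ and a remainder $r$. This gives
$$
\big(\|v\|_W-t\big)_+^2\le\sum_jw_j\big(|\langle u_j,v\rangle|-t\big)_+^2\le\frac1{\lambda^2}\sum_jw_je^{\lambda(|\langle u_j,v\rangle|-t)}.
$$
For $v=W\xi$, the variable $\langle u_j,v\rangle=\sum_i\xi_iw_i\langle u_j,u_i\rangle$ is a sum of independent centered terms bounded by $\beta$. Its variance is at most $\sigma^2\sum_iw_i\langle u_j,u_i\rangle^2=\sigma^2$. Bennett's bound gives
$$
\mathbb Ee^{\pm\lambda\langle u_j,v\rangle}\le\exp\big(\sigma^2\beta^{-2}(e^{\lambda\beta}-1-\lambda\beta)\big).
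$$
Sum over $j$, using $\sum_jw_j=k$. ∎

### A.2. The Refinement Schedule

For the analysis only, we *complete* each run of Algorithm 1. After the last answer, we run further rounds with $U=\{i:\ell_i<L\}$ until every pixel has level $L$. Each pair $(i,\ell)$ with $\ell<L$ is then refined exactly once. We write $\Gamma=\Gamma(A)$.

**Lemma 2.** *Every completed run has the following properties.*

1. *Just after pixel $i$ is refined from rate $q$, we have $\Gamma_{ii}\le4\gamma^2q^2$.*
2. *In that refinement, $A^\top\phi=A^\top e_i$ and $|\phi_j|\le2\eta^2q$ for all $j$. At all times, $V_j\le4(L+1)$.*
3. *The sum of these rates $q$, over the refinements made before completion, is at most $kL/\gamma^2$.*

*Proof.* We have
$$
\Gamma_{jj}=\max_{0\ne\theta\in\operatorname{col}A}\frac{\theta_j^2}{\theta^\top\Sigma\theta}\le\frac{q_j}2. \tag{5}
$$
So $\Gamma_{jj}$ never decreases, and it at most doubles during a round.

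*Part 1.* We claim that at the start of each round, $\Gamma_{jj}\le2\gamma^2q_j^2$ for all $j$ with $\ell_j<L$. This holds initially. It holds after each answer, by the exit condition of the while loop. Now suppose it holds at the start of a round.

- If $j\in U$, then $\Gamma_{jj}$ at most doubles while $q_j^2$ quadruples.
- If $j\notin U$ and $\ell_j<L$, then the round precedes completion. It starts with $\Gamma_{jj}\le\Gamma([A,v])_{jj}\le\gamma^2q_j^2$, and $\Gamma_{jj}$ at most doubles.

The claim follows by induction, and it implies part 1.

*Part 2.* The identity $A^\top\phi=A^\top e_i$ follows from the definition of $\Gamma$. Let $\Gamma'$ be the matrix just after the refinement, and let $q_j$ denote the rates just before it. Then
$$
\Gamma_{jj}\le\Gamma'_{jj}\le\eta^2q_j^2\qquad\text{for all }j. \tag{6}
$$
If $j$ started the round below level $L$, this follows from the claim and $4\gamma^2\le\eta^2$. Otherwise it follows from (5) and $q_j=\eta^{-2}$.

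Since $\Gamma$ is positive semidefinite, (6) gives $|\phi_j|=2|\Gamma_{ij}|/q_j\le2\eta^2q$. The refinement lowers $\Sigma_{ii}$ by $1/q$, so the Sherman–Morrison formula gives
$$
\Gamma'_{jj}-\Gamma_{jj}=\frac{\Gamma_{ij}^2/q}{1-\Gamma_{ii}/q}\ge\frac{\Gamma_{ij}^2}q.
$$
The increase in $V_j$ is therefore at most $4(\Gamma'_{jj}-\Gamma_{jj})/(\eta^2q_j^2)$. By (6) and monotonicity, these increases sum to at most $4$ over the steps that begin with $j$ at a given level. There are $L+1$ levels.

*Part 3.* Let $\bar A$ contain all measurements requested so far, including a pending one, and let $\Sigma_0$ be the initial covariance. Put
$$
\Phi=\ln\det(\bar A^\top\Sigma_0\bar A)-\ln\det(\bar A^\top\Sigma\bar A).
$$
Initially $\Phi=0$. Always $\Phi\le kL\ln2$, since $\Sigma\succeq2^{-L}\Sigma_0$.

Appending $v$ multiplies $\det(\bar A^\top\Sigma\bar A)$ by $\min_w(v-\bar Aw)^\top\Sigma(v-\bar Aw)$. This factor is monotone in $\Sigma$, so appending does not decrease $\Phi$. A refinement before completion multiplies the same determinant by $1-\Gamma(\bar A)_{ii}/q\le1-\gamma^2q$. It therefore raises $\Phi$ by at least $\gamma^2q$. ∎

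### A.3. What the Answers Reveal about the Noise

Put $q=\rho_\ell$. Refining pixel $i$ from level $\ell$ subtracts from $\hat x_i$ the quantity
$$
\zeta_{i\ell}=\hat x_i^{(\ell)}-\hat x_i^{(\ell+1)}=\frac{2K_{i\ell}+(M_{i,\ell+1}-K_{i,\ell+1})}q-2+G_{i\ell}.
$$
For fixed $x$, Poisson thinning shows that all the variables $K_{ij}$ and $M_{ij}-K_{ij}$ are independent and Poisson. Call them the *basic counts*. It follows that the $\zeta_{i\ell}$ and the $\hat x_i^{(L)}$ are mutually independent, and that $\mathbb E\zeta_{i\ell}=0$.

Let $u=\zeta_{i\ell}$ or $u=M_{i,\ell+1}/q-2$. Since $e^s-1-s\le s^2$ for $|s|\le1$,
$$
\mathbb Ee^{su}\le e^{7s^2/q}\qquad\text{for }|s|\le q/2. \tag{7}
$$
The same bound holds for $u=\hat x_i^{(L)}-x_i$ with $q=\rho_L$.

The *history* is the sequence that records $\langle v,\hat x\rangle$ at each answer and $\zeta_{i\ell}$ at each refinement. The residual $a-A^\top\hat x$ gains the entry $\langle v,b+c\rangle$ at an answer, and changes by $\zeta_{i\ell}A^\top e_i$ at a refinement. By induction, the history determines $A$, $a$, the levels, the counters, the minimizer in (4), and the next step.

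**Lemma 3.** *There is an absolute constant $\kappa$ with the following property. Fix $x$, $i$ and $\ell<L$, put $q=\rho_\ell$, and let $u=\zeta_{i\ell}$ or $u=M_{i,\ell+1}/q-2$. On an extension of the probability space, there is a $\sigma$-field $\mathcal G$ that contains the history just before the refinement of $(i,\ell)$. There is also an event $\mathcal E\in\mathcal G$ with $\Pr[\mathcal E^c]\le3e^{-\Lambda}$, on which $\mu=\mathbb E[u\mid\mathcal G]$ satisfies*
$$
|\mu|\le\kappa\eta,\qquad \mathbb E\big[e^{s\eta q(u-\mu)}\mid\mathcal G\big]\le e^{\kappa s^2\eta^2q}\quad\text{for }|s|\le2.
$$

*Proof.* The argument does not depend on the value of the constant used in (4).

*Step 1: reduction to a Gaussian shift.* Condition on all basic counts that do not occur in $u$. Let $\omega$ be the vector of all Gaussians that do not occur in $u$, scaled to unit variance. Then $u$ and $\omega$ are independent and keep their original laws.

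Before $(i,\ell)$ is refined, both $u$ and $G_{iL}$ enter $\hat x_i$ with coefficient one, and neither enters a recorded $\zeta$. So the history consists of adaptively chosen affine functionals of $\omega+uh$, where the fixed vector $h$ shifts $G_{iL}$ by one.

Orthonormalize the linear parts of these functionals in order, discarding dependent ones, to get $f_1,f_2,\dots$. The history is equivalent to the observations
$$
o_n=\langle f_n,\omega\rangle+uh_n,\qquad h_n=\langle f_n,h\rangle.
$$
Given $u$ and the earlier observations, $\langle f_n,\omega\rangle$ is standard Gaussian.

Each functional $f$ in the span of the $f_n$ is a sum of two parts. The first involves only Gaussians already removed by refinements. The second applies some $\theta\in\operatorname{col}A$ to the Gaussians of $\omega$ that remain in $\hat x$. Thus $\langle f,h\rangle=\theta_i$ and $\|f\|_2^2\ge\theta^\top\Sigma'\theta$, where $\Sigma'$ is the covariance just after the refinement of $(i,\ell)$. By (5) and Lemma 2,
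$$
\sum_nh_n^2\le 4\gamma^2q^2=\frac{\eta^2q^2}{8\Lambda}=:I.
$$

Append one more observation, with fresh standard Gaussian noise and a coefficient chosen to make $\sum_nh_n^2=I$. Let $\mathcal G$ be generated by the conditioned counts and all observations, and put $S=\sum_nh_no_n$. By Bayes' rule, the law of $u$ given $\mathcal G$ is its original law reweighted by $e^{Su-Iu^2/2}$.

Given $u$, the variable $S-Iu$ is a sum of conditionally Gaussian increments whose variances add up to the constant $I$. So it has law $N(0,I)$. Let $\mathcal E=\{|S|\le\eta q\}$. The Gaussian tail bound and (7) give
$$
\Pr[\mathcal E^c]\le\Pr\big[|S-Iu|>\eta q/2\big]+\Pr\big[\eta q|u|>4\Lambda\big]\le2e^{-\Lambda}+2e^{7-4\Lambda}\le3e^{-\Lambda}.
$$

*Step 2: the posterior on $\mathcal E$.* Put $\bar u=\eta qu$ and $\nu=\eta^2q\le1$. In this step, $\mathbb E_0$ is expectation under the original law of $u$, with $S$ held fixed. The inequality $t^2e^{3|t|}\le\cosh(6t)-1$ and (7) give
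$$
\mathbb E_0\big[\bar u^2e^{3|\bar u|}\big]\le e^{252\nu}-1\le C\nu.
$$
On $\mathcal E$, the exponent $H=Su-Iu^2/2$ satisfies $H\le|\bar u|$ and $|H|\le|\bar u|+\bar u^2/2$. By Jensen's inequality, the normalizer $\mathbb E_0e^H$ is at least $e^{-\mathbb E_0\bar u^2/2}\ge1/C$. Since $\mathbb E_0\bar u=0$,
$$
\big|\mathbb E_0[\bar ue^H]\big|\le\mathbb E_0\big[|\bar u|\,|e^H-1|\big]\le\mathbb E_0\big[\bar u^2e^{2|\bar u|}\big]\le C\nu.
$$
So, for an absolute constant $\kappa$, the posterior mean $\bar\mu=\eta q\mu$ satisfies $|\bar\mu|\le\kappa\nu$, and $\mathbb E[\bar u^2e^{2|\bar u|}\mid\mathcal G]\le\kappa\nu$. The first bound says that $|\mu|\le\kappa\eta$. For $|s|\le2$, the second bound and $e^t\le1+t+t^2e^{|t|}$ give
$$
\mathbb E\big[e^{s(\bar u-\bar\mu)}\mid\mathcal G\big]\le e^{-s\bar\mu}\big(1+s\bar\mu+\kappa s^2\nu\big)\le e^{\kappa s^2\nu}.\qquad∎
$$

## Appendix B. Proofs

**Proof of Theorem 1.** A constant classifier needs no pixels. Otherwise, replace $k$ by the rank of $W$, discard zero columns, and assume (1). Put
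$$
t=\epsilon/18,\qquad \alpha=4t^{-2}\ln(4k/\delta),\qquad \pi_i=\min(1,\alpha w_i).
$$
Independently for each $i$, let $D_{ii}=1/\pi_i$ with probability $\pi_i$, and $D_{ii}=0$ otherwise. The expected number of nonzero entries is at most $\alpha k$.

Fix $x$ and let $\xi_i=(D_{ii}-1)x_i$. Apply Lemma 1 with $\beta=\sigma^2=1/\alpha$ and $\lambda=\alpha t/2$:
$$
\mathbb E\big(\|W\xi\|_W-t\big)_+^2\le\frac{8k}{\alpha^2t^2}e^{-\alpha t^2/4}\le\frac{t^2\delta}8. \tag{8}
$$
Hence $\Pr_D[\|WDx-Wx\|_W>2t]\le\delta/8$.

To handle attacks on the pruned classifier, put
$$
\Delta=\sup_{\theta\in\Theta}\sum_i(D_{ii}-1)w_i|\langle u_i,\theta\rangle|\ \ge0.
$$
Let $\xi'_i=s_iD_{ii}\mathbf 1\{\pi_i<1\}$, where the $s_i$ are independent uniform signs. The contraction principle says that applying 1-Lipschitz maps to the coordinates of a set does not increase $\mathbb E\sup_r\sum_is_ir_i$ over that set (Ledoux and Talagrand, 1991). Symmetrization and contraction thus give $\mathbb E\Delta\le2\mathbb E\|W\xi'\|_W$. The vector $\xi'$ also satisfies (8), so $\mathbb E\Delta\le4t$.

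By three applications of Markov's inequality, some $D$ has all of the following properties:

- It has at most $4\alpha k$ nonzero entries.
- $\Delta\le16t$.
- $\|WDx-Wx\|_W\le2t$ outside a set of inputs of probability at most $\delta$.

For such an input $x$ and any $e$ with $\|e\|_\infty\le r\le1$, duality gives
$$
\|WD(x+e)-Wx\|_W\le2t+r(1+\Delta)\le r+\epsilon.
$$
So $F_D(x+e)=F(z)$ for some $z$ within $r+\epsilon$ of $x$. ∎

**Proof of Theorem 2.** Fix $x$ and consider the completed run.

*The potential stays small.* Initially $\Psi=d$. Answering a measurement does not change $\Psi$, because the feasible set shrinks but still contains the minimizer.

Consider the refinement of $(i,\ell)$, with $q=\rho_\ell$. Let $(b,c)$ be the minimizer before it, and apply Lemma 3 to $u=\zeta_{i\ell}$. On $\mathcal E$, put
$$
b'=b+\mu e_i,\qquad c'=c+(u-\mu)\phi.
$$
This pair is feasible after the refinement. Indeed, $\hat x$ decreases by $ue_i$, we have $A^\top\phi=A^\top e_i$, and the allowance for $|b_i|$ grows by $\kappa\eta\ge|\mu|$. The simulator need not know $\mu$, because the pair is used only to bound the minimum.

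By Lemma 2, $s_j=\phi_j/(\eta^2q)$ lies in $[-2,2]$. Applying Lemma 3 with $s=\pm s_j$ gives, on $\mathcal E$,
$$
\mathbb E\big[\cosh(c'_j/\eta)\mid\mathcal G\big]\le\cosh(c_j/\eta)\exp\Big(\frac{\kappa\phi_j^2}{\eta^2q}\Big).
$$
The increase in $V_j$ cancels the last factor. Hence $\mathbb E[\Psi_{\rm after}\mid\mathcal G]\le\Psi_{\rm before}$ on $\mathcal E$.

Let $B=3d/\delta$. By concavity of $\min(\cdot,B)$,
$$
\mathbb E\min(\Psi_{\rm after},B)\le\mathbb E\min(\Psi_{\rm before},B)+3Be^{-\Lambda}.
$$
On each run, the changes over the $dL$ pairs $(i,\ell)$ telescope, whatever their order. So $\mathbb E\min(\Psi_{\rm final},B)\le d+3BdLe^{-\Lambda}$. By (2), $\Pr[\Psi_{\rm final}\ge B]\le2\delta/3$.

*The answers come from a nearby point.* At the end, $\hat x_i=\hat x_i^{(L)}$ for all $i$. By (7) with $s=\pm1/\eta$ and by (2),
$$
\Pr\big[\|\hat x-x\|_\infty>\eta\Lambda\big]\le2de^{7-\Lambda}\le\delta/3.
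$$
Suppose neither bad event occurs, and let $(b,c)$ be the final minimizer. Then $\|b\|_\infty\le\kappa\eta L$. Since $V_j\le4(L+1)$ and $\Psi_{\rm final}<B$,
$$
\|c\|_\infty\le\eta\big(\ln(2B)+4\kappa(L+1)\big).
$$
So $z=\hat x+b+c$ satisfies $A^\top z=a$ and $\|z-x\|_\infty\le C\eta\Lambda$. This is at most $\epsilon$ if $c_0$ is small enough. Completion did not change $A$ or $a$. By induction on $t$, the classifier makes the simulated measurements on $z$ and receives the simulated answers.

*Few pixels are read.* Initialization reads at most $d\rho_0\le1$ pixels in expectation. The refinement of $(i,\ell)$ reads a pixel only if it precedes completion and $M_{i,\ell+1}>0$. The first condition is determined by the history before that refinement.

Apply Lemma 3 to $u=M_{i,\ell+1}/q-2$. On $\mathcal E$,
$$
\Pr[M_{i,\ell+1}>0\mid\mathcal G]\le\mathbb E[M_{i,\ell+1}\mid\mathcal G]\le(2+\kappa\eta)q.
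$$
Sum over $(i,\ell)$ and use part 3 of Lemma 2. The expected number of reads is at most
$$
1+(2+\kappa\eta)\frac{kL}{\gamma^2}+3dLe^{-\Lambda}\le\frac{Ck\Lambda^2}{\eta^2}\le m_2.\qquad∎
$$

**Proof of Proposition 1.** Split the pixels into $k$ equal blocks. Draw independent uniform signs $s_1,\dots,s_k$ and put $y=\prod_js_j$. Given the signs, the pixels are independent, and those in block $j$ have mean $2\epsilon s_j$.

By Hoeffding's inequality, with probability at least $1-\delta$, every block average multiplied by its $s_j$ exceeds $\epsilon$. So the product of the signs of the $k$ block averages has $R_\epsilon\le\delta$.

Now take an algorithm that makes $m\le k\ln k/(256\epsilon^2)$ reads in expectation, and assume that it reads no pixel twice. Let $\lambda=\ln\frac{1+2\epsilon}{1-2\epsilon}\le8\epsilon$, and let $Q_j$ be $\lambda$ times the sum of the pixels read in block $j$. Given the algorithm's coins and observations, the $s_j$ are independent with means $\tanh(Q_j/2)$.

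Each read increases $\sum_js_jQ_j$ by $2\epsilon\lambda$ in conditional expectation. Since $Q\tanh(Q/2)\ge|Q|-1$, the average $\bar Q=k^{-1}\sum_j|Q_j|$ satisfies
$$
\mathbb E\bar Q\le1+\frac{16\epsilon^2m}k\le1+\frac{\ln k}{16}.
$$
By convexity, the posterior mean of $y$ has absolute value
$$
\prod_j|\tanh(Q_j/2)|\le\exp\Big(-\sum_je^{-|Q_j|}\Big)\le\exp\big(-ke^{-\bar Q}\big).
$$
Apply Markov's inequality to the event $\bar Q>\frac12\ln k$. The expectation of the last display is at most $e^{-\sqrt k}+\frac18+\frac2{\ln k}$, which is below $1/2$ for $k\ge300$. So the error is at least $1/4$. ∎

**Proof of Corollary 1.** A pixel is a linear feature, and its sign is unchanged by an attack with $\epsilon<1$. This gives both upper bounds. Theorem 1 with $r=0$ gives the first lower bound.

For the second, use Theorem 2 with failure probability $\delta/4$. Abort a run when it would exceed twice the bound on its expected reads, which happens with probability at most $1/2$. Make up to $\lceil\log_2(2/\delta)\rceil$ independent attempts, and return the first output obtained.

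All attempts abort with probability at most $\delta/2$. The returned run fails with probability at most $\sum_{j\ge0}2^{-j}\delta/4=\delta/2$. Fixing the coins gives a decision tree of depth at most $m_3$ with error at most $R_\epsilon(F)+\delta$. ∎

**Proof of Theorem 3.** *Part 1.* The first claim is Hoeffding's inequality for $\sum_{i\ge1}x_i$. For the second, take the sums of $k$ disjoint groups of $N=\lfloor1/(2\epsilon)\rfloor\ge1/(4\epsilon)$ weak pixels. The possible values of each sum are spaced by $2$, and an attack moves the sum by at most $1/2$. So all $k$ sums are recovered exactly. A majority vote over these pixels errs with probability at most $e^{-kN\tau^2/2}$.

*Part 2.* As before, we may assume (1). We may also assume $k\le\epsilon/\tau^2$ and $\tau\le\epsilon/16$, since otherwise the bound is trivial. We couple two inputs $x,x'$ that have the same strong pixel and opposite labels.

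Call a weak pixel *heavy* if $w_i>\epsilon/24$. The number $N$ of heavy pixels is at most $24k/\epsilon$. The two laws of a weak pixel have Hellinger affinity $\sqrt{1-\tau^2}$. So the heavy pixels can be coupled to agree, except with probability at most
$$
\sqrt{1-(1-\tau^2)^N}\le\tau\sqrt N\le5\tau\sqrt{k/\epsilon}.
$$

Couple the other weak pixels so that $x_i-x'_i=\pm2B_i$, with a common sign and independent $B_i\sim\mathrm{Bernoulli}(\tau)$. Let $\xi$ be the centered part of this difference, extended by zero. Apply Lemma 1 with
$$
\beta=\epsilon/12,\qquad \sigma^2=\tau\epsilon/6,\qquad t=\epsilon/4,\qquad e^{\lambda\beta}=\epsilon/(8\tau).
$$
Then $\lambda t=3\ln(\epsilon/8\tau)\ge1$ and $\sigma^2\beta^{-2}e^{\lambda\beta}=3$. Therefore
$$
\Pr\big[\|W\xi\|_W>\epsilon/2\big]\le2k(8e\tau/\epsilon)^3\le C\tau/\epsilon^2.
$$
The mean difference has $\ell_\infty$ norm at most $2\tau\le\epsilon/2$. So $\|Wx-Wx'\|_W\le\epsilon$, except with probability at most $\chi=5\tau\sqrt{k/\epsilon}+C\tau/\epsilon^2$.

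When this inequality holds and $F$ is correct at $x$, an attack on $x'$ can reproduce the features of $x$ and cause an error. Hence, for all $s,s'\in\{\pm1\}$,
$$
\Pr[F\text{ is robustly correct}\mid x_0=s,\ y=s']\le\Pr[F(x)\ne y\mid x_0=s,\ y=-s']+\chi.
$$
Multiply by $\Pr[x_0=s,y=s']$ and sum. On the first term of the right side, use $\Pr[x_0=s,y=s']\le\frac p{1-p}\Pr[x_0=s,y=-s']$.

*Part 3.* Run Algorithm 1 and condition on $x_0$. Each new weak pixel contributes at most $\tau\ln\frac{1+\tau}{1-\tau}\le4\tau^2$ to the KL divergence between the runs under the two labels. By the chain rule and Pinsker's inequality, the two output laws are within total variation distance $\tau\sqrt{2m_2}$. Both labels have conditional probability at least $1-p$, so the algorithm errs with probability at least $(1-p)(1-\tau\sqrt{2m_2})$. Theorem 2 completes the proof. ∎
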